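# A Critical Window Size for Rational Persistence Diagrams of Gaussian Noise: Lossless Below, Independent of the Spectrum Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological anomaly detectors summarize a window of $\Delta$ observations of $D$ channels by the Vietoris–Rips persistence diagrams of its sample correlation matrix. We ask how much this summary retains, and whether it is complementary to the eigenvalues of the same matrix. Consider Gaussian white noise, rational coefficients and the diagrams of orders at most $k$, with $k\ge1$ fixed and $D\to\infty$. We prove that both answers change at $\Delta=D^{k/(k+1)}$. If $(\log D)^6\le\Delta\le D^{k/(k+1)-\varepsilon}$, then with probability tending to one the exact diagrams of a single window determine its whole sample correlation matrix, up to relabelling the channels. This half holds over every field, and also for sparse dependency structures with correlations bounded away from $\pm1$. If $\Delta\ge D^{k/(k+1)+\varepsilon}$, then every event defined by the diagrams is asymptotically independent of every event defined by the eigenvalues, uniformly over both events.

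## 1. Introduction

The dependency structure of a multivariate time series is often monitored through the correlation matrices of successive windows. These matrices are large, so they are reduced to a summary, classically their eigenvalues. The TADA procedure of Chazal, Levrard and Royer (2024) uses persistence diagrams of low order instead. Related summaries are used for neural correlations (Giusti et al., 2015).

The theory of Chazal et al. (2024) covers what happens once the diagrams are computed: quantization of their mean measure and calibration of a test. Their reason for using diagrams is that topology should carry information complementary to that of spectral detectors. They support this by experiments. They also single out the window size as the one parameter that needs careful tuning.

This paper shows that the two issues are linked. For white noise and long windows, complementarity holds in a strong form: the diagrams and the spectrum are asymptotically independent. For short windows it fails completely. The diagrams then determine the spectrum, and every other statistic of the correlation matrix that ignores the channel labels.

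Three lines of earlier work are close to ours.

Beers et al. (2024) prove that a generic Euclidean point cloud is determined by its Vietoris–Rips barcodes when its graph of critical edges is globally rigid. They use the unlabelled rigidity theorem of Gortler, Theran and Thurston (2019). We borrow this strategy. We prove a spherical criterion, and find the range in which random data of growing dimension satisfy it using only a fixed homology order.

Kahle (2009, 2014) located the homology of Erdős–Rényi flag complexes. We adapt his arguments to correlation networks, whose edges are dependent.

In high-dimensional testing, the largest entry of a sample covariance or correlation matrix is known to be asymptotically independent of the sum of squared entries, and of other power sums (Li and Xue, 2015; He et al., 2021; Feng et al., 2022). These results allow non-Gaussian data, but concern finitely many statistics with explicit limit laws. We know of no earlier result covering all functions of the spectrum together with all functions of a polynomial number of extreme entries.

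### 1.1 Contributions

All results concern Gaussian observations that are independent in time.

- For sparse dependency structures with correlations bounded away from $\pm1$, and $(\log D)^6\le\Delta\le D^{k/(k+1)-\varepsilon}$, the diagrams of orders $k-1$ and $k$ determine the sample correlation matrix up to relabelling, with high probability (Theorem 1).
- For independent channels, rational coefficients and $\Delta\ge D^{k/(k+1)+\varepsilon}$, the diagrams of orders at most $k$ are asymptotically independent of the spectrum (Theorem 2). The exponent $k/(k+1)$ is therefore sharp in both theorems.
- Theorem 2 rests on a result about random matrices. For independent channels, the spectrum is asymptotically independent of the entire weighted network of large correlations, provided its density is polynomially smaller than $\min(1,\Delta/D)$ and $\Delta$ is at least a power of $D$ (Theorem 3). The proof uses no limit law for either object.

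### 1.2 Organization of the paper

Section 2 fixes the model and Section 3 states the results. Section 4 draws consequences for anomaly detection, and Section 5 discusses limitations. All proofs are in Section 6.

## 2. Framework

### 2.1 From a window to persistence diagrams

A window consists of $\Delta$ i.i.d. Gaussian vectors in $\mathbb R^D$ with invertible correlation matrix $\Sigma$. *White noise* means $\Sigma=I$. Let $R$ be the sample correlation matrix and put $m=\Delta-1$. After centering and an orthogonal change of time coordinates,
$$R_{ij}=\langle u_i,u_j\rangle,\qquad u_i=x_i/|x_i|,$$
where the $x_i\in\mathbb R^m$ are jointly Gaussian and centered, with $\mathrm{Cov}(x_i,x_j)=\Sigma_{ij}I_m$. For white noise the $u_i$ are independent and uniform on the sphere. A *relabelling* of $R$ is a matrix $(R_{\pi(i)\pi(j)})$, with $\pi$ a permutation of $[D]=\{1,\dots,D\}$.

The Vietoris–Rips complex at scale $r\in[0,2]$ is the flag complex of the graph $\{ij:1-R_{ij}\le r\}$. We write $X^{(d)}$ for its persistence diagram of order $d$ over a fixed field, without diagonal points, and $X^{(\le k)}=(X^{(0)},\dots,X^{(k)})$. This is the output of Algorithm 1 of Chazal et al. (2024) on one window. The ordered list of eigenvalues of $R$ is denoted by $\lambda$.

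### 2.2 Thresholded networks and a measure of dependence

Let $\bar\Phi$ be the standard Gaussian tail, and define $t_p$ by $\bar\Phi(t_p)=p$. Set
$$G_p=\{ij:\sqrt m\,R_{ij}\ge t_p\},\qquad Z_p=\big(R_{ij}\mathbf 1\{\sqrt m\,|R_{ij}|\ge t_p\}\big)_{i<j}.$$
For white noise, the graph $G_p$ has density about $p$. The array $Z_p$ records the positions and exact values of all large correlations of either sign.

Dependence between two random objects is measured by the strong mixing coefficient
$$\alpha(U,V)=\sup_{A,B}\big|\mathbb P(U\in A,V\in B)-\mathbb P(U\in A)\mathbb P(V\in B)\big|\in[0,1/4],$$
where $A$ and $B$ range over all measurable sets. All limits are taken as $D\to\infty$.

## 3. Theoretical results

### 3.1 Short windows

**Theorem 1.** *Fix $k\ge1$, $\varepsilon>0$, $\rho<1$ and any coefficient field. Assume that each row of $\Sigma$ has at most $s=D^{o(1)}$ nonzero off-diagonal entries, all of absolute value at most $\rho$, and that*
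$$(\log D)^6\le\Delta\le D^{\frac k{k+1}-\varepsilon}.$$
*Then, with probability tending to one, every $D\times D$ correlation matrix of rank at most $\Delta-1$ whose diagrams of orders $k-1$ and $k$ equal those of $R$ is a relabelling of $R$.*

The rank condition holds for the sample correlation matrix of any window of length $\Delta$. Nothing else is assumed about the competing matrix, so reconstruction does not require knowledge of $\Sigma$. For $k=1$, components and loops suffice up to $\Delta=D^{1/2-\varepsilon}$.

### 3.2 Long windows

**Theorem 2.** *Fix $k\ge0$ and $\varepsilon>0$, and let $\Sigma=I$. If the coefficient field has characteristic zero and $\Delta\ge D^{\frac k{k+1}+\varepsilon}$, then*
$$\alpha\big(X^{(\le k)},\lambda\big)\to0.$$
*Over an arbitrary field, the same holds if $\Delta\ge D^{\frac{2k+1}{2k+2}+\varepsilon}$.*

In particular, the regime $\Delta\asymp D$ is covered for every fixed order and every field. No regularity is required of the events. They may involve individual eigenvalue spacings, or arbitrarily short bars.

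Theorem 2 is deduced from the following statement.

**Theorem 3.** *Fix $\varepsilon>0$ and let $\Sigma=I$. If $m\ge D^\varepsilon$ and $p\le D^{-\varepsilon}\min(1,m/D)$, then $\alpha(Z_p,\lambda)\to0$.*

### 3.3 The transition

**Corollary 4.** *Let $\Sigma=I$, fix $k\ge1$, use rational coefficients, and let $\Delta=\lceil D^\gamma\rceil$. Then*
$$\lim_{D\to\infty}\alpha\big(X^{(\le k)},\lambda\big)=\begin{cases}1/4&\text{if }0<\gamma<k/(k+1),\\0&\text{if }\gamma>k/(k+1).\end{cases}$$

The coefficient thus jumps from its largest possible value to zero.

A count of parameters explains the exponent. Homology of order at most $k$ disappears near the density $p=D^{-1/(k+1)}$, so the diagrams record about $D^2p$ correlations. A correlation matrix of rank $m\ll D$ has about $Dm$ degrees of freedom. The two numbers agree at $m=D^{k/(k+1)}$.

This count proves neither theorem. Below the threshold, the recorded correlations come without labels. Above it, they could still outnumber the $D$ eigenvalues by a power of $D$.

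## 4. Application to anomaly detection

**Corollary 5.**

*(a) Under the assumptions of Theorem 1, let $f(R)$ be any measurable statistic invariant under relabelling. There is a statistic of $(X^{(k-1)},X^{(k)})$, not depending on $\Sigma$, that equals $f(R)$ with probability tending to one.*

*(b) Under the assumptions of Theorem 2, let $P_1$ be a function of $X^{(\le k)}$ and $P_2$ a function of $\lambda$, both uniform on $[0,1]$. Then $(P_1,P_2)$ converges in law to the uniform distribution on $[0,1]^2$. In particular, $-2\log(P_1P_2)$ converges in law to $\chi^2_4$.*

By (a), on a short window the diagrams match every label-invariant correlation test between two sparse regimes. Any loss of power is due to later steps, such as vectorization.

By (b), on a long window a topological and a spectral test of white noise can be calibrated separately and then combined. Since $\alpha$ is a supremum over all events, this applies to any score trained on independent data, including the TADA score.

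## 5. Conclusion

For Gaussian noise, the information carried by diagrams of order at most $k$ depends on the position of $\Delta$ relative to $D^{k/(k+1)}$.

The results have several limits. Theorem 1 uses the exact coordinates of the diagrams, and gives neither a stable nor an efficient reconstruction. Theorems 2 and 3 are proved only for white noise, and concern the eigenvalues of $R$ rather than those of a graph Laplacian. We do not treat temporal dependence or windows of size $D^{k/(k+1)+o(1)}$. In positive characteristic, our two exponents do not match.

## 6. Proofs

### 6.1 Probabilistic tools

Constants $c,C>0$ depend only on $k,\varepsilon,\rho$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every fixed power of $1/D$. All such bounds below are uniform, so polynomially many events may be intersected.

By Chernoff's bounds, a sum of independent Bernoulli variables with mean $\mu$ is w.o.p. at most $2\mu+\log^2D$. If $\mu\ge D^c$, it is w.o.p. $(1+o(1))\mu$.

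Throughout, $m\ge(\log D)^6-1$. Gaussian concentration gives, w.o.p., for all $i\ne j$,
$$|R_{ij}|\le\frac{\log D}{\sqrt m}\ \text{ if }\Sigma_{ij}=0,\qquad|R_{ij}|\le\rho_1:=\frac{1+\rho}2\ \text{ otherwise}.\tag{1}$$
Unit vectors are called *almost orthogonal* if their pairwise inner products are $O(\log D/\sqrt m)$.

**Lemma 6.** *Let $y_1,\dots,y_l$ be a bounded number of almost orthogonal unit vectors, let $0\le t_a\le C\sqrt{\log D}$, and let $u$ be uniform on the sphere. Then, uniformly,*
$$\mathbb P\big(\sqrt m\langle u,y_a\rangle\ge t_a\text{ for all }a\big)=(1+o(1))\prod_a\bar\Phi(t_a).$$

**Proof.** Gram–Schmidt gives orthonormal $e_a$ with $|e_a-y_a|=O(\log D/\sqrt m)$. Write $u=z/|z|$ with $z$ standard Gaussian. Then w.o.p.
$$|\sqrt m\langle u,y_a\rangle-\langle z,e_a\rangle|=O(\log^2D/\sqrt m)=O(1/\log D).$$
Shifting $t_a$ by this amount multiplies $\bar\Phi(t_a)$ by $1+o(1)$. The exceptional event is negligible because the product is at least $D^{-C}$. ∎

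**Lemma 7.** *Let $\sigma$ and $V$ be disjoint sets of channels, all mutually independent, with $|\sigma|=j\le k$. Let $q\le1/2$ satisfy $d:=|V|q^{j+1}\ge D^c$. Let $N$ be the set of common neighbours of $\sigma$ in $V$ for the graph $G_q$, and let $A$ be the adjacency matrix of $G_q$ on $N$. Then w.o.p. $|N|=(1+o(1))d/q$, all degrees of $A$ are $(1+o(1))d$, and $\|A-q\mathbf 1\mathbf 1^T\|=o(d)$.*

**Proof.** The first two claims follow from (1), Lemma 6 and Chernoff's bounds.

For the third, expose $\sigma$, and then the channels of $V$ in order. Define $r_i\in\mathbb R^V$ by $r_i(l)=A_{il}-q$ if $l<i$ and $i,l\in N$, and $r_i(l)=0$ otherwise. Then
$$\|A-q\mathbf 1\mathbf 1^T\|\le q+2\Big\|\sum_ir_ir_i^T\Big\|^{1/2}.$$

Suppose that the vectors exposed before $i$ satisfy (1), and that at most $2d/q$ of them lie in $N$. By Lemma 6, the conditional expectation of $r_ir_i^T$ has diagonal entries at most $2q^{j+1}$ and off-diagonal entries $o(q^{j+2})$. Its norm is therefore $o(dq^{j+1})$.

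Replace $r_i$ by zero if this supposition fails or if $|r_i|^2>3d$. W.o.p. nothing is changed. The conditional expectations now sum to a matrix of norm at most some deterministic $\mu=o(d^2)$, and we may take $\mu\ge d^{3/2}$.

For adapted positive semidefinite matrices of size at most $D$ and norm at most $r$, whose conditional expectations have a sum of norm at most $\mu$, the matrix Freedman inequality (Tropp, 2011) bounds the probability that their sum has norm at least $2\mu$ by $De^{-3\mu/(8r)}$. Taking $r=3d$ finishes the proof. ∎

### 6.2 Proof of Theorem 1

Let $\mathbb S=\{u\in\mathbb C^m:u\cdot u=1\}$, where $\cdot$ is the standard bilinear form. For a set $V$ with $|V|\ge m\ge3$, let $\mathcal V_V$ be the Zariski closure of the Gram matrices of configurations in $\mathbb S^V$. It is an irreducible variety defined over $\mathbb Q$, of dimension $|V|(m-1)-\binom m2$. Write $\mathcal V=\mathcal V_{[D]}$.

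A point of an irreducible variety defined over $\mathbb Q$ is *generic* if it lies in no proper subvariety defined over $\mathbb Q$. Equivalently, its coordinates have transcendence degree equal to the dimension. Since $(u_i)$ has a density on the product of real spheres, $R$ is almost surely generic in $\mathcal V$. In particular, its entries above the diagonal are distinct and differ from $0$ and $\pm1$.

For a graph $G$ on $V$, let $\mathcal M_G$ be the closure of the projection of $\mathcal V_V$ to the coordinates indexed by the edges of $G$. Call $G$ *rigid* if $\dim\mathcal M_G=\dim\mathcal V_V$. Equivalently, at some point of $\mathbb S^V$ the differential of $(u_i\cdot u_j)_{ij\in G}$ has a kernel of dimension $\binom m2$. We use three standard facts.

- **(F1)** If $G$ is rigid, the projection $\mathcal V_V\to\mathcal M_G$ is a local biholomorphism at every generic point. This is generic smoothness.
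- **(F2)** Adding a vertex with at least $m-1$ neighbours preserves rigidity, because its edges generically fix its velocity.
- **(F3)** A rigid graph is 2-connected. Otherwise, rotating one part about a separating vertex would change the Gram matrix and no edge value, contradicting (F1).

**Proposition 8.** *Let $G$ be a graph on $[D]$ with minimum degree at least $m$, such that $G-i$ is rigid for every $i$. Let $R\in\mathcal V$ be generic and let $R'\in\mathcal V$. If every number $R_e$, $e\in G$, is an off-diagonal entry of $R'$, then $R'$ is a relabelling of $R$.*

Decreasing $\varepsilon$ if needed, assume $\varepsilon<1/(k(k+1))$. Set $p=D^{-1/(k+1)-\varepsilon/2}$.

Call two distinct channels *related* if $\Sigma_{ij}\ne0$. Let $W$ be a maximal set of channels at mutual distance at least 4 in the graph of this relation. Then $n:=|W|\ge D/(s+1)^3$, and for large $D$
$$np/m\ge D^{\varepsilon/3},\qquad np^k\ge D^{\varepsilon/3},\qquad Dp^{k+1}\le D^{-\varepsilon}.\tag{2}$$
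For $i\in[D]$, let $W_i$ be the set of elements of $W$ at distance at least 4 from $i$. It has $(1+o(1))n$ elements, and the channels of $W_i\cup\{i\}$ are independent.

An edge $e$ is *critical* if $1-R_e$ is a birth time in $X^{(k)}$ or a death time in $X^{(k-1)}$.

**Lemma 9.** *W.o.p., every channel $i$ is joined to $W_i$ by $(1+o(1))np$ edges of $G_p$, and only $o(np)$ of these are not critical.*

The proofs of Proposition 8 and Lemma 9 are postponed. Let $G$ be the graph of critical edges of $G_p$. By Lemma 9 and (2), its minimum degree is at least $m$. If $R'$ has the same two diagrams as $R$, then each $R_e$, $e\in G$, is an entry of $R'$. By Proposition 8, it remains to prove that every $G-i$ is rigid.

Colour $W$ uniformly at random with $m$ colours, independently of the data. Call the classes $V_1,\dots,V_m$ and put $d=np/m$. By Lemma 9 and Chernoff's bounds, w.o.p. each vertex of $W$ has $(1+o(1))d$ edges of $G_p$ into each class, of which $o(d)$ are not critical.

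Apply Lemma 7 with $\sigma=\emptyset$ and $V=V_a\cup V_b$. Deleting the non-critical edges changes the adjacency matrix by $o(d)$ in norm, because they form a graph of maximum degree $o(d)$. So the biadjacency matrix of $G-i$ between $V_a$ and $V_b$ is within $o(d)$ of a rank-one matrix, and all its degrees are $(1+o(1))d$. Each connected component contributes a singular value at least $(1-o(1))d$. Hence this bipartite graph is connected, for all $a\neq b$ and all $i$.

We now use the rigid partition idea (Krivelevich, Lew and Michaeli, 2023), which is immediate on the sphere. Place all vertices of $V_a\setminus\{i\}$ at the $a$-th basis vector. A velocity $\dot u$ in the kernel satisfies $\dot u_j(a)=0$ for $j\in V_a$, and
$$\dot u_j(b)+\dot u_l(a)=0\quad\text{for every edge }jl\text{ with }j\in V_a,\ l\in V_b.$$
By connectivity, this leaves one free parameter for each pair $a<b$. So $G-i$ is rigid on $W\setminus\{i\}$. The other channels are added using Lemma 9 and (F2). ∎

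#### 6.2.1 Proof of Proposition 8

By (F2) and (F3), $G$ is rigid and 3-connected.

*Step 1: a signed statement.* We claim that if $R''\in\mathcal V$ satisfies $R''_e=\tau_eR_e$ on $G$, with $\tau_e=\pm1$, then there are signs $\delta_i$ such that $R''_{ij}=\delta_i\delta_jR_{ij}$ for all $i,j$. The argument adapts the proof by Tanigawa (2015) that vertex-redundant rigidity implies global rigidity.

The entries of $R''$ on $G$ have transcendence degree $\dim\mathcal V$, so $R''$ is generic. The varieties $\mathcal M_G$ and $\tau\mathcal M_G$ share a generic point, so they are equal. By (F1), there is a holomorphic map $\Psi$ from a neighbourhood of $R$ in $\mathcal V$ into $\mathcal V$, with $\Psi(R)=R''$ and $\Psi(S)_e=\tau_eS_e$ on $G$. Let $G^*\supset G$ consist of all pairs $e$ for which such an identity holds on this neighbourhood, with some sign $\tau_e$.

Take a generic $S$ in the neighbourhood. Then $\Psi(S)$ is generic too. Write them as the Gram matrices of $(y_j)$ and $(y_j')$. In each family, any $m$ vectors are linearly independent.

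Fix $i$ and replace $y_i$ by a nearby $y\in\mathbb S$. The entries of the image under $\Psi$ on $G-i$ do not move. By (F1) for $G-i$, the whole submatrix indexed by $[D]\setminus\{i\}$ does not move. This submatrix has rank $m$. So the image is the Gram matrix of the fixed vectors $y_j'$, $j\ne i$, and one vector $y'\in\mathbb S$, and
$$y'\cdot y_j'=\tau_{ij}\,y\cdot y_j\quad\text{whenever }ij\in G^*.$$

Any $m$ of these equations show that $y'=Oy$ for a fixed matrix $O$. The identities $Oy\cdot Oy=y\cdot y$ and $Oy\cdot y'_j=\tau_{ij}\,y\cdot y_j$ hold on an open subset of $\mathbb S$. By homogeneity they hold on $\mathbb C^m$. Thus $O^TO=I$ and $y_j'=\tau_{ij}Oy_j$.

It follows that $\Psi(S)_{jl}=\tau_{ij}\tau_{il}S_{jl}$ whenever $ij,il\in G^*$. Generic points are dense, so $jl\in G^*$ and $\tau_{jl}=\tau_{ij}\tau_{il}$. As $G^*$ is connected, it is complete. Taking $\delta_1=1$ and $\delta_j=\tau_{1j}$ proves the claim.

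*Step 2: recovering the labels.* The numbers $R_e$ are distinct. So there are a graph $H$ on $[D]$ and an edge bijection $\varphi:G\to H$ with $R'_{\varphi(e)}=R_e$. By transcendence degree, $H$ is rigid, hence connected, and $\varphi$ identifies $\mathcal M_G$ with $\mathcal M_H$.

The variety $\mathcal M_H$ is invariant under changing the signs of the coordinates in any cut of $H$: negate the vectors on one side. Let $\tau$ be the corresponding sign change on $G$. Then $(\tau_eR_e)_{e\in G}$ is a generic point of $\mathcal M_G$. By Chevalley's theorem it is the projection of some $R''\in\mathcal V$. By Step 1, $\{e:\tau_e=-1\}$ is a cut of $G$.

Hence $\varphi^{-1}$ maps the binary cut space of $H$ into that of $G$. Both have dimension $D-1$, so they correspond, and so do the cycle spaces. By Whitney (1933), a cycle-preserving edge bijection from a 3-connected graph to a graph without isolated vertices is induced by a graph isomorphism.

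After relabelling, we therefore have $R'_e=R_e$ on $G$. Step 1 gives $R'_{ij}=\delta_i\delta_jR_{ij}$, and $\delta$ is constant because $G$ is connected. ∎

#### 6.2.2 Proof of Lemma 9

Put $p_-=p/\log D$ and fix $i$. By Lemma 6 and (2), w.o.p. the following holds for $q\in\{p_-,p\}$ and $1\le l\le k$:
$$\text{any }l\text{ elements of }W_i\cup\{i\}\text{ have }(1+o(1))nq^l\text{ common }G_q\text{-neighbours in }W_i.\tag{3}$$
This gives the first assertion. It also shows that only $o(np)$ of the edges in question lie in $G_{p_-}$.

*Step 1: few cliques extend.* In this step, adjacency refers to $G_p$. Fix a $k$-subset $\sigma\subset W_i\cup\{i\}$. We claim that w.o.p. at most $D^{-c}np^k$ common neighbours $a\in W_i$ of $\sigma$ are such that $\sigma\cup\{a\}$ has a common neighbour $v\in[D]$.

Suppose that $|R_{vv'}|\le\rho_1$ and that $v,v'$ are both adjacent to a channel $x$. Then $y=(u_v+u_{v'})/|u_v+u_{v'}|$ satisfies
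$$\sqrt m\langle y,u_x\rangle\ge\kappa t_p,\qquad\kappa=\sqrt{2/(1+\rho_1)}>1,\qquad\text{and}\qquad\bar\Phi(\kappa t_p)\le pD^{-c}.\tag{4}$$
Any $v$ is related to at most one element of $W_i\cup\{i\}$. Condition on the vectors of $\sigma$, assumed to satisfy (1). There are three cases.

*(i) $v$ is related to some $v'\in\sigma$.* There are at most $ks$ such $v$. Condition also on $u_v$. By (1), $y$ and the vectors of $\sigma\setminus\{v'\}$ are almost orthogonal. The candidates $a$ are independent. By (4) and Lemma 6, each succeeds with probability at most $2p^kD^{-c}$. Chernoff's bound applies.

*(ii) $v$ is related to $a$.* The groups formed by each candidate $a$ and its related channels are independent of each other and of $\sigma$. For $v'=a$, the vector $y$ is uniform on the sphere. So each $a$ succeeds, with $|R_{av}|\le\rho_1$, with probability at most $2sp^kD^{-c}$. Chernoff's bound applies again.

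*(iii) $v$ is related to no element of $\sigma\cup\{a\}$.* Call a pair of unrelated channels *bad* if they are unrelated to $\sigma$, adjacent to each other, and adjacent to all of $\sigma$. By Lemma 6, a given pair is bad with probability at most $2p^{2k+1}$.

The channels split into $s+1$ classes of mutually independent ones. Since $Dp^{k+1}\to0$, Chernoff's bound in each class shows that w.o.p. every channel lies in at most $D^{o(1)}$ bad pairs.

The probability that there are $L$ bad pairs on $2L$ distinct, pairwise unrelated channels is at most $(D^2p^{2k+1})^L/L!$. This is at most $2^{-L}$ for $L=\lceil6D^2p^{2k+1}+\log^2D\rceil$. Every bad pair contains a channel equal or related to one in a maximal family of this kind. So w.o.p. the number of bad pairs is at most $LD^{o(1)}$, which is at most $D^{-c}np^k$ by (2).

This proves the claim. Put $F=\prod_{l=2}^knp^l$, with $F=1$ if $k=1$. Sum the claim over the $k$-cliques $\sigma$ containing $i$, and use (3). At most
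$$D^{-c}\,np\,F\tag{5}$$
cliques of size $k+1$ in $W_i\cup\{i\}$ contain $i$ and extend to a larger clique of $G_p$.

*Step 2: a non-critical edge lies in many such cliques.* Let $e=ij\in G_p\setminus G_{p_-}$, with $j\in W_i$. Let $K^-\subset K^+$ be the complexes just before and after $e$ enters, and let $L_e$ be the link of $e$ in $K^+$. The new simplices are the unions of $e$ with a possibly empty simplex of $L_e$. Therefore
$$H_k(K^+,K^-)\cong\tilde H_{k-2}(L_e).$$
If this group is nonzero, the long exact sequence gives a birth in order $k$ or a death in order $k-1$. So it vanishes if $e$ is not critical, which we now assume.

If $k=1$, this says that $L_e$ is nonempty, so $e$ extends to a triangle.

If $k\ge2$, then by (3) the part of $L_e$ inside $W_i$ has at least $FD^{-o(1)}$ simplices of dimension $k-2$. It has at most $CF/(np^k)$ simplices of dimension $k-3$, counting the empty simplex when $k=2$. A nonzero cycle made of maximal simplices of $L_e$ cannot be a boundary. Hence the maximal $(k-2)$-simplices have linearly independent boundaries, and at most $CF/(np^k)$ of them lie in $W_i$. The others extend.

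In both cases, $e$ lies in at least $FD^{-o(1)}$ of the cliques counted in (5). Each such clique has $k$ edges at $i$. So there are $o(np)$ such edges $e$. ∎

### 6.3 Proof of Theorem 3

The idea is to rotate small blocks of channels in a way that preserves the spectrum exactly, and to show that this decorrelates every bounded function of $Z_p$ from itself.

We may assume $\varepsilon<1$ and $p=D^{-\varepsilon}\min(1,m/D)$, since $Z_q$ is a function of $Z_p$ for $q\le p$. Then $1/D\le p\le D^{-\varepsilon}$. Set
$$t=t_p,\qquad p'=4\bar\Phi(t-4)=pD^{o(1)},\qquad b=\lceil D^{\varepsilon/10}\rceil,\qquad h=mD^{-9\varepsilon/10},\qquad\eta=D^{-\varepsilon/4}.$$

Partition $[D]$ into blocks $B$ of sizes between $b$ and $2b$. The group $\mathbb G=\prod_BSO(m)$ acts on configurations by $(Tu)_i=T_Bu_i$ for $i\in B$. Let $T$ be Haar distributed and independent of $u$. Then $Tu$ has the law of $u$.

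Call a configuration $(v_i)$ of unit vectors *regular* if the following hold.

- **(R1)** Any subfamily of at most $10b^2h$ vectors has Gram matrix within $\eta$ of the identity in operator norm.
- **(R2)** The graph of pairs in different blocks with $\sqrt m|\langle v_i,v_j\rangle|>t-4$ has maximum degree at most $h$, and at most $\log^5D$ edges between any two blocks.

The configuration $u$ is regular w.o.p. For (R1), the Gaussian singular value bounds (Davidson and Szarek, 2001) and a union bound give a deviation $O(\sqrt{b^2h\log D/m})=o(\eta)$. For (R2), each edge has probability at most $p'$ by Lemma 6, and $Dp'=o(h)$, $b^2p'=o(1)$. Apply Chernoff's bound to the degree of a vertex, to its degree into a block, and to the number of vertices of one block having a neighbour in another.

We need three results, proved below.

**Lemma 10.** *If $f(u_1,\dots,u_D)$ is symmetric and $|f|\le1$, then $\mathrm{Var}_u\,\mathbb E_Tf(Tu)=o(1)$, uniformly in $f$.*

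**Lemma 11.** *W.o.p., for every block $B$, all entries of the unit eigenvectors of $R_B=(R_{ij})_{i,j\in B}$ have square at most $b^{-1/2}$.*

**Proposition 12.** *Fix $u$ such that $Tu$ is regular with probability at least $1-1/D$. Let $K\in\mathbb G$ be such that each $K_B$ preserves the span of $(u_i)_{i\in B}$, and*
$$|\langle u_i,K_Bu_j\rangle|\le b^{-1/5}\quad\text{for all }i,j\in B.\tag{6}$$
*If $g(T)$ is a measurable function of $Z_p(Tu)$ with $|g|\le1$, then $\mathrm{Cov}_T(g(T),g(TK))=o(1)$, uniformly in $u$, $K$ and $g$.*

Let $f$ be a function of the spectrum and $g$ a function of $Z_p$, both bounded by 1 and evaluated at $Tu$. By Lemma 10,
$$\mathrm{Cov}(f,g)=\mathbb E_u\mathrm{Cov}_T(f,g)+o(1).$$
By Markov's inequality, with probability $1-o(1)$ the configuration $u$ satisfies the first hypothesis of Proposition 12 and the conclusion of Lemma 11. Fix such a $u$. The matrices $R_B$ do not depend on $T$, so $\|R_B-I\|\le\eta$.

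Let $z_1,\dots,z_{|B|}$ be orthonormal eigenvectors of $S_B=\sum_{i\in B}u_iu_i^T$ with nonzero eigenvalues. The singular value decomposition and Lemma 11 give $\langle u_i,z_a\rangle^2\le2b^{-1/2}$.

Given signs $\delta_a$, let $K_B$ multiply $z_a$ by $\delta_a$. Let it multiply one further fixed orthogonal direction by $\prod_a\delta_a$, and act trivially on the rest. Doing this in every block defines a finite subgroup $\Gamma\subset\mathbb G$. We have
$$\langle u_i,K_Bu_j\rangle=\sum_a\delta_a\langle u_i,z_a\rangle\langle u_j,z_a\rangle,$$
and the squared coefficients sum to at most $2b^{-1/2}$. By Hoeffding's inequality, a uniform $K\in\Gamma$ satisfies (6) w.o.p.

The nonzero eigenvalues of the Gram matrix of $Tu$ are those of $\sum_BT_BS_BT_B^T$. Since $K_BS_BK_B^T=S_B$, the function $f$ is invariant under $T\mapsto TK$ for $K\in\Gamma$. Put $\bar g(T)=\mathbb E_Kg(TK)$. Then
$$\mathrm{Cov}_T(f,g)^2=\mathrm{Cov}_T(f,\bar g)^2\le\mathrm{Var}_T\,\bar g=\mathbb E_K\mathrm{Cov}_T(g(T),g(TK))=o(1).$$
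All bounds are uniform in $f$ and $g$, which proves the theorem. ∎

#### 6.3.1 Proof of Lemma 10

For $B\subset[D]$, let $P_B$ be the orthogonal projection in $L^2$ that averages over a common rotation of the vectors in $B$. It commutes with integration over any single $u_i$.

Suppose that $B\cap B'=\{i\}$. Let $\phi=P_B\phi$ and $\phi'=P_{B'}\phi'$ both have mean zero in $u_i$. We claim that
$$|\langle\phi,\phi'\rangle|\le\|\phi\|\|\phi'\|/m.\tag{7}$$

Fix the vectors other than $u_i$. Apply independent Haar rotations $O$ and $O'$ to $B\setminus\{i\}$ and $B'\setminus\{i\}$. As functions of $u_i$, $\phi$ and $\phi'$ take the forms $\pi(O)a(O')$ and $\pi(O')a'(O)$, where $\pi$ is the action of $SO(m)$ on mean-zero functions on the sphere.

Each space of nonconstant spherical harmonics is absolutely irreducible, of some dimension $d\ge m$. Its contribution to the inner product is
$$\sum_{x,y,z}\mathbb E[\pi_{xy}(O)a'_z(O)]\;\mathbb E[\pi_{xz}(O')a_y(O')].$$
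By Schur orthogonality, the functions $\sqrt d\,\pi_{xy}$ are orthonormal. The Cauchy–Schwarz and Bessel inequalities bound the sum by $\|a\|\|a'\|/d$, with norms taken on that space. Summing over the spaces and integrating over the fixed vectors gives (7).

Now write $f-\mathbb Ef=\sum_if_i$ as a sum of martingale differences, so that $f_i$ has mean zero in $u_i$. Let $P=\prod_BP_B$, and let $B(i)$ be the block of $i$. By the commutation noted above,
$$\mathrm{Var}(Pf)=\sum_i\|Pf_i\|^2\le\sum_i\langle f_i,P_{B(i)}f_i\rangle.$$
As $f$ is symmetric, the left side does not change when the partition is relabelled uniformly at random. Two independent copies of $B(i)$ meet outside $i$ with probability at most $4b^2/(D-1)$. So (7) gives
$$\|\mathbb EP_{B(i)}f_i\|^2\le\Big(\frac1m+\frac{4b^2}{D-1}\Big)\|f_i\|^2.$$
Averaging the previous display over the relabelling proves the lemma. ∎

#### 6.3.2 Proof of Lemma 11

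Put $l=|B|$ and $H=\sqrt m(R_B-I)$. The entries of $H$ above the diagonal have density proportional to $\det(I+H/\sqrt m)^{(m-l-1)/2}$ (Muirhead, 1982, Section 5.1). On the set $\max|H_{ij}|\le\log D$, the logarithm of this expression is
$$-\tfrac14\operatorname{tr}H^2+O(b^3\log^3D/\sqrt m)=-\tfrac14\operatorname{tr}H^2+o(1).$$
This set has overwhelming probability both for $H$ and for the symmetric matrix with zero diagonal and independent standard Gaussian entries. On it, the two densities thus have ratio $1+o(1)$.

After scaling, the Gaussian matrix is a Wigner matrix in the sense of Benaych-Georges and Knowles (2016, Definition 2.2). Their Theorem 2.10 shows that all squared eigenvector entries are at most $l^{-1/2}$, outside an event of probability smaller than every power of $1/l$. Since $l\ge b\ge D^{\varepsilon/10}$, the lemma follows. ∎

#### 6.3.3 Proof of Proposition 12

Center $g$, so that $|g|\le2$. All expectations are over $T$. We represent $g$ by a matrix field and show that this field is concentrated on the gradients of the large correlations. The use of $\nabla L^{-1}$ to represent covariances is borrowed from the Malliavin–Stein method (Nourdin and Peccati, 2012).

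*Step 1: calculus on $\mathbb G$.* Let $E$ range over the matrices $e_{r'}e_r^T-e_re_{r'}^T$, $r<r'$. They satisfy
$$\sum_EE^TE=(m-1)I,\qquad\sum_E\langle Ey,y'\rangle^2=|y\wedge y'|^2.\tag{8}$$
For $\beta=(B,E)$, let $\partial_\beta$ be differentiation at $\tau=0$ along $T_B\mapsto e^{\tau E/\sqrt m}T_B$. These fields preserve Haar measure and are orthonormal for a bi-invariant metric. The Laplacian $L=-\sum_\beta\partial_\beta^2$ commutes with each of them. Vector fields are identified with functions taking values in $\bigoplus_B\Lambda^2\mathbb R^m$, and are differentiated componentwise.

The Ricci curvature is $(m-2)/(2m)\ge1/4$. By Bakry and Émery (1985), $L$ has spectral gap at least $1/4$ and $\mathrm{Ent}(\phi^2)\le8\,\mathbb E|\nabla\phi|^2$. If $\phi\in W^{1,2}$ vanishes outside a set of measure at most $p'$, then Jensen's inequality gives $\mathrm{Ent}(\phi^2)\ge\log(1/p')\,\mathbb E\phi^2$. For such $\phi$,
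$$\mathbb E\phi^2\le\frac C{\log D}\,\mathbb E|\nabla\phi|^2.\tag{9}$$

Put $w=\nabla L^{-1}g\in W^{1,2}$. For every vector field $y\in W^{1,2}$, integration by parts gives
$$\mathbb E\sum_\beta\langle\partial_\beta w,\partial_\beta y\rangle=-\mathbb E[g\operatorname{div}y].\tag{10}$$
This is immediate for smooth $g$ and extends by density. In particular, if $w'=\nabla L^{-1}g'$ for another centered function $g'$, then
$$\mathbb E[gg']=\mathbb E\sum_\beta\langle\partial_\beta w,\partial_\beta w'\rangle.\tag{11}$$

We also have
$$\|w\|_4+\|\nabla w\|_4\le C.\tag{12}$$
Indeed, on a compact connected Lie group with a bi-invariant metric, the Riesz transform $\nabla L^{-1/2}$ is bounded on mean-zero $L^4$ functions by an absolute constant (Arcozzi, 1998). Gaussian randomization extends this bound to Hilbert-valued functions. Applying it twice bounds $\nabla w$. For $w$, apply it once to $L^{-1/2}g$. This function is bounded in $L^4$, because interpolation between $L^2$ and $L^\infty$ gives $\|e^{-\tau L}g\|_4\le2e^{-\tau/8}$.

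*Step 2: gradients of the large correlations.* Write $v=Tu$. From now on, $e=ij$ ranges over pairs with $i\in B$, $j\in B'$ and $B\ne B'$. Put
$$\xi_e=\sqrt m\langle v_i,v_j\rangle,\qquad n_e=\nabla\xi_e.$$
The vector $n_e$ has component $v_i\wedge v_j$ in block $B$, component $v_j\wedge v_i$ in block $B'$, and no others. In particular $|n_e|\le\sqrt2$.

Let $G=\{e:|\xi_e|>t-4\}$ and $\tilde G=\{e:|\xi_e|>t-3\}$. Let $\Pi(T)$ be the orthogonal projection onto the span of $(n_e)_{e\in G}$.

Let $\Omega$ be the set of $T$ for which $v$ is regular, and put $\chi=(1-2\operatorname{dist}(\cdot,\Omega))_+$. Along a unit-speed path, each $\xi_e$ moves at speed at most $\sqrt2$, and the matrix $(v_i)$ moves at Frobenius speed at most $2/\sqrt m$. So on the support of $\chi$, the graph $\tilde G$ has maximum degree at most $h$ and (R1) holds with $2\eta$.

On this support, for $a$ supported on $\tilde G$ and any vector $y$, we claim that
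$$\Big|\sum_ea_en_e\Big|^2=(2+o(1))|a|^2,\qquad\sum_{e\in\tilde G}\langle n_e,y\rangle^2\le3|y|^2,\tag{13}$$
$$\sum_\beta\Big|\sum_ea_e\partial_\beta n_e\Big|^2\le C|a|^2,\qquad\sum_{e\in\tilde G}\sum_\beta\langle\partial_\beta n_e,y\rangle^2=o(1)|y|^2.\tag{14}$$

The $B$-component of $\sum a_en_e$ involves at most $2b(h+1)$ vectors. By (R1), their wedge products have Gram matrix $I+O(\eta)$ in operator norm. This proves the first part of (13), and the second follows by duality. On $\Omega$, the same argument applies with $G$ in place of $\tilde G$.

For (14), put $C_{BB'}=\sum_{i\in B,j\in B'}a_{ij}v_iv_j^T$. The $B$-component is the antisymmetrization of $\sum_{B'}C_{BB'}$. Differentiating in block $B$ multiplies this sum on the left by $E/\sqrt m$. Differentiating in block $B'$ multiplies $C_{BB'}$ on the right by $E^T/\sqrt m$. By (8) and (R1), the first sum in (14) is at most
$$C\sum_B\Big(\Big\|\sum_{B'}C_{BB'}\Big\|_F^2+\sum_{B'}\|C_{BB'}\|_F^2\Big)\le C|a|^2.$$

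Finally, view the components of $y$ as antisymmetric matrices, so that $\langle n_e,y\rangle=v_i^T(y_B-y_{B'})v_j$. By (8),
$$\sum_\beta\langle\partial_\beta n_e,y\rangle^2\le\frac Cm\big(|y_B|^2+|y_{B'}|^2\big).$$
Each block meets at most $2bh=o(m)$ edges of $\tilde G$. This completes the proof of (14).

*Step 3: a smooth substitute for $\Pi$.* Take a smooth function $\theta$ with values in $[0,1]$ and $|\theta'|\le2$, equal to 0 below $t-2$ and to 1 above $t-1$. Put
$$\theta_e=\theta(|\xi_e|),\qquad\tilde\theta_e=\theta(|\xi_e|+1),\qquad\Theta=\operatorname{diag}(\theta_e).$$
Then $\theta_e\le\tilde\theta_e$ and $|\nabla\theta_e|\le C\tilde\theta_e$. Both $\tilde\theta_e$ and its gradient vanish for $e\notin\tilde G$. Define
$$Ja=\sum_e\theta_ea_en_e,\qquad M=J^*J+2(I-\Theta^2),\qquad Q=JM^{-1}J^*.$$

On the support of $\chi$, (13) gives $M\succeq I$ and $\|J\|\le2$, so $Q$ is smooth there. Since $M\succeq J^*J$ and the range of $J$ lies in that of $\Pi$, we have $0\preceq Q\preceq\Pi$. Moreover $J^*(I-Q)=2(I-\Theta^2)M^{-1}J^*$, so
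$$\langle n_e,(I-Q)y\rangle=0\quad\text{whenever }|\xi_e|\ge t-1.\tag{15}$$

Put $S(y)=\sum_e\tilde\theta_e^2\langle n_e,y\rangle^2$. By (13) and (14), for all fixed $a$ and $y$,
$$\sum_\beta\big(|(\partial_\beta J)a|^2+|(\partial_\beta\Theta)a|^2\big)\le C|a|^2,\qquad\sum_\beta|(\partial_\beta J)^*y|^2\le CS(y)+o(1)|y|^2.$$
With $a=M^{-1}J^*y$, differentiating $Q$ gives
$$(\partial_\beta Q)y=(I-Q)(\partial_\beta J)a+JM^{-1}\big[(\partial_\beta J)^*(y-Qy)+4\Theta(\partial_\beta\Theta)a\big].$$
Here $|a|^2\le S(y)$ and $|Qy|^2\le4S(y)$, so $S(y-Qy)\le CS(y)$ by (13). Hence, on the support of $\chi$,
$$\sum_\beta|(\partial_\beta Q)y|^2\le CS(y)+o(1)|y|^2.\tag{16}$$

Apply (9) to $\phi_e=\chi\tilde\theta_e\langle n_e,w\rangle$, which vanishes outside a set of measure at most $p'$. The product rule, (13) and (14) give $\sum_e|\nabla\phi_e|^2\le C(|w|^2+|\nabla w|^2)$. Summing over $e$ and using (12), we get $\mathbb E\chi^2S(w)\le C/\log D$. With (16), this yields
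$$\mathbb E\,\chi^2\sum_\beta|(\partial_\beta Q)w|^2=o(1).\tag{17}$$

*Step 4: $\nabla w$ is concentrated on the range of $\Pi$.* Put $y=\chi(I-Q)w\in W^{1,2}$. We claim that $\mathbb E[g\operatorname{div}y]=0$.

Choose a smooth odd function $\psi$ that vanishes on $[-(t-1),t-1]$ and is strictly increasing outside. Correlations inside a block do not depend on $T$, so $g$ is a measurable function of $(\psi(\xi_e))_e$. If this function is smooth, then $\langle\nabla g,y\rangle=0$ by (15), and the claim follows by integration by parts. The general case follows by approximation in $L^2$ of the law of $(\psi(\xi_e))_e$.

Insert $y$ in (10) and expand $\partial_\beta y$. Since $|\nabla\chi|\le2\cdot\mathbf 1_{\Omega^c}$ almost everywhere,
$$\mathbb E\,\chi\sum_\beta\langle\partial_\beta w,(I-Q)\partial_\beta w\rangle\le\|\nabla w\|_2\Big(2\|\mathbf 1_{\Omega^c}w\|_2+\Big[\mathbb E\,\chi^2\sum_\beta|(\partial_\beta Q)w|^2\Big]^{1/2}\Big).$$
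The right side is $o(1)$ by (12), (17) and $\mathbb P(\Omega^c)\le1/D$. Using $Q\preceq\Pi$, and (12) again on $\Omega^c$, we obtain
$$\mathbb E\sum_\beta|(I-\Pi)\partial_\beta w|^2=o(1).\tag{18}$$

*Step 5: conclusion.* The configuration $v'=TKu$ has the law of $v$. Steps 1 to 4 therefore apply to $g'(T)=g(TK)$, with base configuration $Ku$. They give objects $w'$, $n'_e$, $G'$ and $\Pi'$ satisfying (18). We show that $\|\Pi\Pi'\|=o(1)$ when $v$ and $v'$ are both regular.

Let $a$ and $a'$ be supported on $G$ and $G'$. Put $\omega_{BB'}=\sum_{i\in B,j\in B'}a_{ij}\,v_i\wedge v_j$, and define $\omega'_{BB'}$ in the same way from $a'$ and $v'$. Then
$$\Big\langle\sum_ea_en_e,\sum_ea'_en'_e\Big\rangle=\sum_B\sum_{B',B''}\langle\omega_{BB'},\omega'_{BB''}\rangle.$$
As $K$ preserves the span of each block, both $\omega_{BB'}$ and $\omega'_{BB'}$ lie in the span of the $v_i\wedge v_j$, $i\in B$, $j\in B'$.

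For fixed $B$, at most $4bh$ other blocks contribute, so at most $10b^2h$ vectors are involved. By (R1), the terms with $B'\neq B''$ have total $O(\eta)|a||a'|$.

For $i,i'\in B$ and $j,j'\in B'$, (6) and (R1) give
$$|\langle v_i\wedge v_j,v'_{i'}\wedge v'_{j'}\rangle|\le b^{-2/5}+C\eta^2.$$
By (R2), the terms with $B'=B''$ have total at most $C(b^{-2/5}+\eta^2)(\log D)^5|a||a'|$ in absolute value. Together with (13), this proves $\|\Pi\Pi'\|=o(1)$.

By (11) and (18),
$$\mathbb E[gg']=\mathbb E\sum_\beta\langle\Pi\partial_\beta w,\Pi'\partial_\beta w'\rangle+o(1).$$
The event where both configurations are regular contributes $o(1)$ by the bound just proved. Its complement contributes $o(1)$ by (12). ∎

### 6.4 Proof of Theorem 2

Assume $\varepsilon<1/(2k+2)$, as we may. Put $p=D^{-1/(k+1)+\varepsilon/3}$ for the first assertion and $p=D^{-1/(2k+2)+\varepsilon/3}$ for the second. In both cases Theorem 3 applies with $\varepsilon/2$.

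It suffices to show that, with probability $1-o(1)$, every complex of the filtration containing $G_p$ has trivial reduced homology in orders at most $k$. On that event, $X^{(\le k)}$ equals a fixed function of $Z_p$.

*Arbitrary field.* If any $2k+2$ vertices of a nonempty graph lie in a common closed neighbourhood, its flag complex is $k$-connected. This criterion is standard (see Meshulam, 2001; Kahle, 2009). To see it, cover the complex by closed vertex stars. An intersection of $l\ge2$ stars satisfies the hypothesis with $k-l+1$ in place of $k$, and the nerve contains the full $(2k+1)$-skeleton. Induction and the nerve theorem (Björner, 2003) conclude.

By Lemma 6, the hypothesis holds w.o.p. for $G_q$ whenever $q\le1/2$ and $Dq^{2k+2}\ge D^c$. It is preserved by adding edges. This proves the second assertion. For the first assertion, it covers all graphs containing $G_{1/2}$.

*Characteristic zero.* We follow Kahle (2014), using the following theorem of Garland (1973) and Ballmann and Świątkowski (1997). Let a finite complex be pure of dimension $j+1$, with $j\ge1$. Suppose that the link of every simplex with $j$ vertices is a connected graph whose normalized adjacency matrix has second eigenvalue less than $1/(j+1)$. Then the rational homology of order $j$ vanishes.

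Fix $q\in[p,1/2]$. Apply Lemma 7 to every $\sigma$ with $j\le k$ elements, with $V=[D]\setminus\sigma$. W.o.p. every set of at most $k+1$ vertices forming a clique has a common neighbour, so the $(j+1)$-skeleton of the flag complex of $G_q$ is pure. Each link in question has second normalized eigenvalue at most $o(1)$, and is thus connected. The theorem gives vanishing in orders $1,\dots,k$. The case $\sigma=\emptyset$ gives connectivity.

This holds simultaneously for all $q$ such that $t_q$ lies in a grid of $[0,t_p]$ of mesh about $D^{-5}$, including the endpoints. The variables $\sqrt mR_e$ are pairwise independent and have bounded densities. So with probability $1-O(1/D)$, no cell of the grid contains two of them. Every graph of the filtration between $G_p$ and $G_{1/2}$ then occurs at a grid point. ∎

### 6.5 Proofs of Corollaries 4 and 5

The map from correlation matrices of rank at most $m$ to their diagrams is semialgebraic. It therefore has a semialgebraic, hence measurable, right inverse on its image. Under Theorem 1, this inverse returns a relabelling of $R$ with probability tending to one. This proves Corollary 5(a).

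Corollary 5(b) follows by applying Theorem 2 to the events $\{P_1\le x\}$ and $\{P_2\le y\}$.

For Corollary 4, the case $\gamma>k/(k+1)$ is Theorem 2. If $\gamma<k/(k+1)$, note that $\operatorname{tr}R^2$ is a nonconstant analytic function of $u$, so its law has no atoms. The event that it exceeds its median is defined by $\lambda$ and has probability $1/2$. By Corollary 5(a), it agrees with an event defined by the diagrams up to probability $o(1)$. Hence $\alpha\to1/4$. ∎
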